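# Asymmetric Factorization on Random Data: When Is Every Positive Penalty Exact?

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymmetric Burer–Monteiro factorization replaces $XX^\top$ by $XY^\top$ and adds the penalty $(\gamma/2)\|X-Y\|_F^2$. General guarantees of factor agreement need a penalty of spectral size, and worst-case examples refute the conjecture that any positive penalty is enough. We study this conjecture on random data.

Our main theorem concerns a large symmetric Gaussian matrix and any fixed rank. Uniformly over all factors, rearranging the rows of two copies of a factor separately gains asymptotically nothing over rearranging them together. Hence, for permutation-invariant models with Gaussian noise, bounded minimizers have asymptotically equal factors exactly when their row distributions asymptotically agree.

For clustering with prescribed cluster sizes of order $n$, a linear loss, and pure Gaussian or bounded noise, every fixed $\gamma>0$ gives $X=Y$ exactly at all near-optimal critical points, with high probability. For Gaussian Max-Cut with row-norm constraints, the same holds at all local minimizers once the rank exceeds a constant depending on $\gamma$.

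## 1 Introduction

Low-rank factors make optimization over positive semidefinite (PSD) matrices affordable [5]. For a convex loss $f$ and a convex regularizer or constraint $h$, the symmetric factorization is

$$\text{sBMF:}\quad \mathcal F_s=\inf_{X\in\mathbb R^{n\times r}} f(XX^\top)+h(X). \tag{1}$$

Its asymmetric relaxation [20, 13, 9, 11] is convex in each factor:

$$\text{aBMF:}\quad \min_{X,Y}\ \mathcal F(X,Y;\gamma)=f(XY^\top)+\tfrac12h(X)+\tfrac12h(Y)+\frac\gamma2\|X-Y\|_F^2. \tag{2}$$

**The positive-penalty question.** Small penalties permit long alternating steps, so one wants the smallest $\gamma$ that still forces $X=Y$. Hu et al. [11] prove a spectral sufficient condition. For $f(Z)=-\langle W,Z\rangle$ and a constraint $h$, it reads

$$\gamma>\tfrac12\lambda_{\max}(-W). \tag{3}$$

They also disprove the conjecture of Zhu et al. [20] that every positive penalty works for symmetric nonnegative matrix factorization (sNMF). Their counterexample is built by hand and leaves open what happens on typical inputs.

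**Exactness on random data.** For the random matrices considered here, the right side of (3) tends to $1$. We show that almost none of this penalty is needed to match the factors row by row. It is needed only to make the two *distributions* of rows agree. For clustering constraints, which fix that distribution, the threshold at near-optimal critical points drops from $1$ to $0$.

Table 1: Selected guarantees of factor agreement.

| Work | Model | Penalty | Points covered |
|---|---|---|---|
| [20, 13] | sNMF | Depends on initialization | Limits of descent methods |
| [11] | Transpose-symmetric convex $f$, convex $h$ | Spectral size | Critical points |
| Theorem 3 | Size-constrained clustering of noise, any fixed rank | Any fixed $\gamma>0$ | Near-optimal critical points |
| Theorem 4 | Gaussian Max-Cut, $r\ge r_0(\gamma)$ | Any fixed $\gamma>0$ | Local minimizers |

## 2 Related Work

Zhu et al. [20] and Li et al. [13] prove exactness for sNMF with a large penalty. Hu et al. [11] and Yang et al. [19] treat broader regularized models. Hu [10] shows that small penalties can fail for sNMF even on positive definite inputs.

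At rank one with $\pm1$ entries, the unpenalized relaxation is the Little spin glass. Brunetti et al. [4] predicted that it has the thermodynamics of the Sherrington–Kirkpatrick model, with numerical evidence in the case of symmetric couplings. For bipartite models with independent couplings, Issa [12] and Bates and Sohn [1] obtain one-sided comparisons by an interpolation of the kind we use. Issa also identifies differentiability as a route to equality. Chen et al. [7] determine the free energy for centered Ising spins.

Boursier and Mourrat [2] and Chen et al. [6] study limiting free energies of nonconvex models with external fields and with vector spins. We take from this line of work the idea of combining a transitive symmetry with the Brascamp–Lieb inequality conditionally on a configuration. We also use Panchenko's ultrametricity theorem [16] and adapt his synchronization arguments [17, 18]. Our aim is to compare two optimal values, for the same symmetric matrix and uniformly over factors, without computing either.

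**Contributions.**

• **Decoupling with constant one.** Theorem 1 shows that the bilinear relaxation of a random quadratic assignment problem is asymptotically tight for every PSD pattern of fixed rank. Bounded non-Gaussian noise is covered for delocalized patterns.

• **A single obstruction.** Under Gaussian noise, Theorem 2 bounds factor disagreement by the distance between row distributions, for every permutation-invariant regularizer.

• **Exact agreement for every positive penalty.** Theorems 3 and 4 give $X=Y$ in the two settings of Table 1.

**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm, $x_i$ for row $i$ of $X$, and $W_{TT}$ for a principal submatrix. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Positive constants $c,C$ do not depend on $n$.

## 3 Biconvex Relaxation on Random Data

All proofs are in Appendix A.

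### 3.1 Rearranging the Factors

**Assumption 1.** *The matrix $W\in\mathbb R^{n\times n}$ is symmetric with independent entries on and above the diagonal, and one of the following holds.*

*(a) $W_{ij}\sim N(0,1/n)$ for $i<j$, and $W_{ii}\sim N(0,2/n)$.*

*(b) The variables $\sqrt nW_{ij}$, $i<j$, have a fixed bounded law with mean zero and variance one, and $|W_{ii}|\le C/\sqrt n$.*

In both cases the semicircle law holds and the extreme eigenvalues tend to $\pm2$.

**Definition 1.** *Fix a deterministic partition of $\{1,\dots,n\}$ into $K=o(n)$ blocks, and let $\Gamma$ be the group of permutation matrices that preserve each block. Set*

$$S(X)=\max_{P\in\Gamma}\langle W,PX(PX)^\top\rangle,\qquad B(X)=\max_{P,P'\in\Gamma}\langle W,PX(P'X)^\top\rangle,$$

*and $d_\Gamma(X,Y)=\min_{P\in\Gamma}\|Y-PX\|_F$.*

The main case is $K=1$. Then $S$ is a quadratic assignment problem and $B$ is its bilinear relaxation. Also, $d_\Gamma$ is the 2-Wasserstein distance between the empirical row distributions of $\sqrt nX$ and $\sqrt nY$. Allowing more blocks accommodates planted communities.

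**Theorem 1.** *Fix $r$. Under Assumption 1(a),*

$$\sup_{X\in\mathbb R^{n\times r},\ \|X\|_F\le1}\big[B(X)-S(X)\big]\longrightarrow0\quad\text{in probability}. \tag{4}$$

*Under Assumption 1(b), the same holds over those $X$ that also satisfy $\max_i\|x_i\|\le L/\sqrt n$, for any fixed $L$.*

**Interpretation.** With $U=(X+Y)/2$ and $V=(X-Y)/2$,

$$\langle W,XY^\top\rangle=\langle W,UU^\top\rangle-\langle W,VV^\top\rangle.$$

Unequal factors can therefore exploit both ends of the spectrum of $W$. Condition (3) charges the second term in full. Theorem 1 shows that, when $Y$ is a rearrangement of $X$, the first term falls short of its optimum by essentially as much as the second can gain.

### 3.2 Penalty Bounds for General Regularizers

**Assumption 2.** *The loss is $f(Z)=\phi(Z)-\langle W,Z\rangle$. For all $P,P'\in\Gamma$, we have $\phi(PZP'^\top)=\phi(Z)$ and $h(PX)=h(X)$. The function $\phi$ is $l$-Lipschitz in Frobenius norm on $\{\|Z\|_F\le\rho^2\}$.*

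This includes nonnegativity, sparsity penalties and row-norm constraints. Up to an additive constant, it also includes the sNMF loss $\frac12\|Z-M-W\|_F^2$ for a symmetric signal $M$ that is constant on pairs of blocks.

**Theorem 2.** *Fix $r$ and $\epsilon>0$. Under Assumptions 1(a) and 2, w.h.p. every $\gamma>0$ and every pair with $\|X\|_F,\|Y\|_F\le\rho$ satisfy*

$$\mathcal F(X,Y;\gamma)\ge\mathcal F_s+\frac\gamma2\|X-Y\|_F^2-(l+3)\rho\,d_\Gamma(X,Y)-\epsilon\rho^2. \tag{5}$$

*In particular, every global minimizer of* (2) *within these norm bounds satisfies*

$$d_\Gamma(X,Y)^2\le\|X-Y\|_F^2\le\frac2\gamma\Big[(l+3)\rho\,d_\Gamma(X,Y)+\epsilon\rho^2\Big]. \tag{6}$$

For fixed $\gamma,l,\rho$, such minimizers thus have $\|X-Y\|_F\to0$ if and only if $d_\Gamma(X,Y)\to0$.

### 3.3 Exact Agreement for Clustering

Fix $c_0>0$ and distinct label vectors $z_1,\dots,z_k\in\mathbb R^r$, with $k\ge2$. Let $n_1,\dots,n_k\ge c_0n$ be integers with sum $n$. Define

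$$\mathcal C=\Big\{X:\ x_i=\sum_a\Pi_{ia}z_a,\quad \Pi\ge0,\quad \sum_a\Pi_{ia}=1,\quad \sum_i\Pi_{ia}=n_a\Big\}. \tag{7}$$

Coordinate vectors $z_a$ give nonnegative cluster memberships with prescribed sizes. The labels $\pm1$ give bisection, and the labels $0,1$ give the densest subgraph problem.

**Theorem 3.** *Suppose Assumption 1(a) or 1(b) holds, $f(Z)=-\langle W,Z\rangle$, and $h$ is the indicator of $\mathcal C$. For every $\gamma>0$ there is $\epsilon>0$, independent of $n$, such that w.h.p. every critical point of* (2) *with*

$$\mathcal F(X,Y;\gamma)\le\mathcal F_s+\epsilon n \tag{8}$$

*has $X=Y$. In particular, the global minimizers of* (2) *are exactly the pairs $(X,X)$ with $X$ optimal for* (1).

**Remark 1.** Let $A$ be the adjacency matrix of $G(n,p)$, with $p\in(0,1)$ fixed. The quantity $\langle\mathbf 1\mathbf 1^\top,XY^\top\rangle$ is constant on $\mathcal C\times\mathcal C$. Theorem 3 therefore applies to $f(Z)=\pm\langle A,Z\rangle/\sqrt{np(1-p)}$ without centering $A$.

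**Remark 2.** Exact alternating minimization decreases $\mathcal F$, and its accumulation points on $\mathcal C\times\mathcal C$ are critical. If it starts from a pair satisfying (8), all of them have equal factors on the event of Theorem 3.

### 3.4 Exact Agreement for Max-Cut

Row-norm constraints do not fix the row distribution. At large rank, a separate argument applies and needs no sublevel condition.

**Theorem 4.** *Suppose Assumption 1(a) holds, $f(Z)=-\langle W,Z\rangle$, and $h$ is the indicator of $\{X:\max_i\|x_i\|\le1\}$. For every $\gamma>0$ there is $r_0(\gamma)$ such that, w.h.p., for all $r\ge r_0(\gamma)$ every local minimizer of* (2) *has $X=Y$.*

## 4 Examples

### 4.1 The Sublevel Condition Is Necessary

Take $n$ even and $\mathcal C=\{x\in[-1,1]^n:\mathbf 1^\top x=0\}$. Fix $\gamma<1$, and let $x$ minimize $x^\top(W+2\gamma I)x$ over $\mathcal C$. By eigenvalue interlacing, this form w.h.p. has a negative direction in $\mathbf 1^\perp$, so $x\ne0$.

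The vector $-(W+2\gamma I)x$ is normal to $\mathcal C$ at $x$. Since $\mathcal C=-\mathcal C$, the pair $(x,-x)$ is critical for (2). In this model the threshold is therefore $1$ for all critical points, by (3), and $0$ for near-optimal ones.

### 4.2 The Row-Distribution Term Is Necessary

Let $r=1$, $\phi=0$ and $e=\mathbf 1/\sqrt n$. Let $h$ be the indicator of the convex hull of $6e$ and the unit ball, which is permutation-invariant. Under Assumption 1(a), $\|We\|\to1$ and $e^\top We\to0$. Every feasible point $x=\lambda z+6(1-\lambda)e$, with $\|z\|\le1$, thus satisfies

$$x^\top Wx\le2\lambda^2+12\lambda(1-\lambda)+o(1)\le5+o(1).$$

The pair $(6e,We/\|We\|)$ has objective $-6+37\gamma/2+o(1)$. For $\gamma<2/37$, w.h.p. no global minimizer has equal factors.

## 5 Conclusion

In permutation-invariant models with Gaussian noise and fixed rank, the asymmetric relaxation can gain a nonvanishing amount at bounded factors only by giving them different row distributions. Size-constrained clustering of pure noise excludes this gain, and every positive penalty is then exact near the optimum.

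The results are asymptotic and give no rate. We do not determine whether the row distributions agree for sNMF, for planted models, or for Max-Cut at a fixed rank with arbitrarily small penalty.

## A Details for Proofs

Besides textbook inequalities, we use the following facts.

**(F1) Brascamp–Lieb [3].** If $\omega$ has a log-concave density with respect to a standard Gaussian measure, then $\operatorname{Var}\langle a,\omega\rangle\le\|a\|^2$ for every vector $a$.

**(F2) Ultrametricity [16], stated for arrays through the Dovbysh–Sudakov representation.** Let $(q_{\ell\ell'})_{\ell,\ell'\ge1}$ be a bounded, symmetric, PSD random array whose law is invariant under finite permutations of the indices. Suppose that, for every $m\ge2$, the conditional law of $q_{1,m+1}$ given $(q_{\ell\ell'})_{\ell<\ell'\le m}$ is

$$\frac1m\operatorname{Law}(q_{12})+\frac1m\sum_{\ell=2}^m\delta_{q_{1\ell}}. \tag{9}$$

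Then almost surely the two smallest of $q_{12},q_{13},q_{23}$ are equal. The relations (9) are the Ghirlanda–Guerra identities [8].

**(F3) SDP value [15].** Under Assumption 1(a), $n^{-1}\max\{\langle W,Z\rangle:Z\succeq0,\ Z_{ii}=1\}\to2$ in probability.

**(F4) Small principal submatrices.** Suppose a random symmetric matrix $N$ satisfies $\mathbb P(|w^\top Nw|>t)\le2e^{-cnt^2}$ for every fixed unit vector $w$ and every $t>0$. Then for each $t>0$ there is $\delta>0$ such that w.h.p. $\|N_{TT}\|\le t$ whenever $|T|\le\delta n$. This follows from a union bound over supports and $1/4$-nets, which together contain at most $(9e/\delta)^{\delta n}$ vectors.

The first lemma gives (9) approximately at *prescribed* parameter values. The usual averaging over parameters would destroy the exchange symmetry needed in Lemma 2.

**Lemma 1.** *Let a group act transitively on a finite set $\Omega$. Let $H,g_1,\dots,g_N$ be independent centered Gaussian fields on $\Omega$ with invariant covariances. Suppose $g_j$ has covariance $c_j$ with $c_j(\sigma,\sigma)\le1$. Given the fields and $s>0$, sample $\sigma^1,\sigma^2,\dots$ independently with probabilities $p(\sigma)\propto\exp(H(\sigma)+s\sum_jg_j(\sigma))$. Write $c_j^{\ell,\ell'}=c_j(\sigma^\ell,\sigma^{\ell'})$. Then every $F=F(\sigma^1,\dots,\sigma^m)$ with $|F|\le1$ satisfies*

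$$\Big|\mathbb E[Fc_j^{1,m+1}]-\frac1m\mathbb EF\ \mathbb Ec_j^{1,2}-\frac1m\sum_{\ell=2}^m\mathbb E[Fc_j^{1,\ell}]\Big|\le\frac1s. \tag{10}$$

### A.1 Proof of Lemma 1

*Proof.* Write all fields as linear functions of a standard Gaussian vector $\omega$. Given $\sigma^1=\sigma$, the density of $\omega$ with respect to Gaussian measure is proportional to $p(\sigma)$. This is log-concave in $\omega$, because log-sum-exp is convex. By (F1),

$$\operatorname{Var}\big(g_j(\sigma^1)\mid\sigma^1=\sigma\big)\le1.$$

The joint law of the fields is invariant and the action is transitive. Hence $\mathbb E[g_j(\sigma^1)\mid\sigma^1=\sigma]$ does not depend on $\sigma$. It follows that $\operatorname{Var}g_j(\sigma^1)\le1$, so

$$\big|\mathbb E[Fg_j(\sigma^1)]-\mathbb EF\ \mathbb Eg_j(\sigma^1)\big|\le1.$$

Gaussian integration by parts gives

$$\mathbb E[Fg_j(\sigma^1)]=s\,\mathbb E\Big[F\Big(\sum_{\ell=1}^mc_j^{1,\ell}-m\,c_j^{1,m+1}\Big)\Big],\qquad \mathbb Eg_j(\sigma^1)=s\,\mathbb E\big[c_j^{1,1}-c_j^{1,2}\big].$$

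The term $c_j^{1,1}$ is constant by transitivity and cancels. Dividing by $ms$ proves (10). □

**Two copies of an orbit.** Fix $d$. For each $n$, let $\mathcal O$ be the $\Gamma$-orbit of a matrix in $\mathbb R^{n\times d}$ of Frobenius norm at most one. The group $\Gamma\times\Gamma$ acts transitively on $\Omega=\mathcal O\times\mathcal O$. For points $\sigma^\ell=(U_\ell,U'_\ell)$, define the overlaps

$$R_{\ell\ell'}=U_\ell^\top U_{\ell'},\qquad R'_{\ell\ell'}=U_\ell'^\top U'_{\ell'}.$$

Let $q_{\ell\ell'}$ be the vector with coordinates

$$\frac12\sum_{a,b\in I}R_{\ell\ell'}(a,b)^p\quad\text{and}\quad\frac12\sum_{a,b\in I}R'_{\ell\ell'}(a,b)^p, \tag{11}$$

where $p\in\{1,2\}$ and $I\subseteq\{1,\dots,d\}$ has one or two elements.

Each coordinate is an invariant PSD kernel bounded by one. Indeed, its feature map is a multiple of the sum of the $p$-th tensor powers of the columns indexed by $I$. Every monomial in these coordinates is again such a kernel.

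Let $c_1,\dots,c_N$ list all monomials of degree between $1$ and $D_n$, where $D_n\to\infty$ slowly enough that $N\le n^{1/4}$. Take independent fields $g_j$ with these covariances, and put $s=n^{1/4}$.

**Lemma 2.** *For each $n$, let $H$ be a centered Gaussian field on $\Omega$, independent of the $g_j$. Suppose its covariance is invariant under $\Gamma\times\Gamma$ and under $(U,U')\mapsto(U',U)$. With the sampling of Lemma 1, $\mathbb E\|R_{12}-R'_{12}\|_F^2\to0$.*

### A.2 Proof of Lemma 2

*Proof.* The overlaps are bounded, so it suffices to show $R_{12}=R'_{12}$ in every subsequential limit in law of the two arrays. Such a limit is exchangeable, and both block arrays remain PSD.

By (10) and polynomial approximation, the limiting vector array $(q_{\ell\ell'})$ satisfies (9). Thus (F2) applies to every sum of its coordinates. Let $\zeta$ be the law of $q_{12}$. We proceed in three steps.

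(i) **The support of $\zeta$ is totally ordered coordinatewise.** By (9) with $m=2$, the law of $(q_{12},q_{13})$ dominates $\frac12\zeta\otimes\zeta$. If two support points were incomparable, some coordinates $i,j$ would satisfy

$$q^i_{12}>q^i_{13},\qquad q^j_{12}<q^j_{13}$$

with positive probability. By (F2), $q^i_{23}=q^i_{13}$ and $q^j_{23}=q^j_{12}$ on this event. Then $q^i+q^j$ is strictly smaller at the pair $23$ than at both other pairs, contradicting (F2).

(ii) **The symmetric parts agree.** Exchanging the two copies permutes the coordinates (11). This permutation preserves $\zeta$, since $H$ and $\sum_jg_j$ are both invariant in law under the exchange.

A support point and its image are comparable by (i) and have the same coordinate sum, so they coincide. The coordinates with $p=1$ now show that $R_{12}$ and $R'_{12}$ have the same symmetric part.

(iii) **The skew parts vanish.** Fix $a\ne b$ and put $\alpha_{\ell\ell'}=R_{\ell\ell'}(a,b)-R_{\ell\ell'}(b,a)$. The identity $(x-y)^2=2(x^2+y^2)-(x+y)^2$ shows that $\alpha_{\ell\ell'}^2$ is a continuous function of $q_{\ell\ell'}$.

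Let $t$ denote the coordinate sum. By (i), $\|u-v\|_1=|t(u)-t(v)|$ on the support of $\zeta$. Suppose $\alpha_{12}\ne0$ with positive probability. Then there is an interval $[t_1,t_2]$ with $p_0=\zeta(t_1\le t\le t_2)>0$ on which $|\alpha|\ge c>0$.

Let $A_m$ be the event that $t(q_{\ell\ell'})\in[t_1,t_2]$ for all $\ell<\ell'\le m$. By (9) and exchangeability, for each $\ell\le m$,

$$\mathbb P\big(t(q_{\ell,m+1})\notin[t_1,t_2]\mid A_m\big)=\frac{1-p_0}m.$$

A union bound gives $\mathbb P(A_{m+1}\mid A_m)\ge p_0$, so every $A_m$ has positive probability.

The signs of the antisymmetric array $\alpha$ define a tournament on this event. Every tournament on $2^m$ vertices contains a transitive one on $m$ vertices. After relabeling, we obtain a realization with $\alpha_{\ell\ell'}\ge c$ for all $\ell<\ell'\le m$.

Because the block array is PSD, there are vectors $x_\ell,y_\ell$ of norm at most one with $\alpha_{\ell\ell'}=\langle x_\ell,y_{\ell'}\rangle-\langle y_\ell,x_{\ell'}\rangle$. Hilbert's inequality then gives

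$$c\,m(\log m-1)\le\sum_{\ell<\ell'}\frac{\alpha_{\ell\ell'}}{\ell'-\ell}=\sum_{\ell\ne\ell'}\frac{\langle x_\ell,y_{\ell'}\rangle}{\ell'-\ell}\le\pi m.$$

This fails for large $m$. Hence $R_{12}$ is symmetric, and so is $R'_{12}$ by the same argument. Step (ii) completes the proof. □

**Lemma 3.** *Let $W$ satisfy Assumption 1(a), and let $G\in\mathbb R^{n\times n}$ have independent $N(0,1/n)$ entries. Fix $C_0$ and a symmetric, possibly indefinite matrix $J\in\mathbb R^{d\times d}$. Uniformly over orbits as above with $|\mathcal O|\le e^{C_0n}$,*

$$\mathbb E\max_{U\in\mathcal O}\langle W,UJU^\top\rangle=\mathbb E\max_{U,U'\in\mathcal O}\langle G,UJU'^\top\rangle+o(1). \tag{12}$$

### A.3 Proof of Lemma 3

*Proof.* It suffices to treat an arbitrary sequence of orbits. Take $W,W',G$ independent, with $W'$ a copy of $W$. On $\Omega$, define

$$H_0=\tfrac12\langle W,UJU^\top\rangle+\tfrac12\langle W',U'JU'^\top\rangle,\qquad H_1=\langle G,UJU'^\top\rangle.$$

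The two expectations in (12) are $\mathbb E\max H_0$ and $\mathbb E\max H_1$.

The bilinear form $\xi(R,R')=\operatorname{tr}(JRJR'^\top)$ is symmetric. The covariances of $H_0$ and $H_1$ are, respectively,

$$\frac{\xi(R,R)+\xi(R',R')}{2n}\qquad\text{and}\qquad\frac{\xi(R,R')}n.$$

Both have the invariances required in Lemma 2. Their difference is $\xi(R-R',R-R')/(2n)$. It vanishes on the diagonal, because $U^\top U$ is constant on $\mathcal O$.

For $\beta>0$ and $t\in[0,1]$, set

$$\varphi(t)=\frac1{\beta n}\,\mathbb E\log\sum_{\Omega}\exp\Big(\beta n\big(\sqrt{1-t}\,H_0+\sqrt t\,H_1\big)+s\sum_jg_j\Big).$$

Gaussian integration by parts gives

$$\varphi'(t)=\frac\beta4\,\mathbb E\,\xi(R_{12}-R'_{12},R_{12}-R'_{12}),$$

where the samples are drawn from the weights in $\varphi(t)$. This derivative is uniformly bounded and tends to zero for each $t$ by Lemma 2. Hence $\varphi(1)-\varphi(0)\to0$.

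By Jensen's inequality, the fields $g_j$ change $\varphi$ by at most $Ns^2/(2\beta n)=o(1)$. Replacing the sum by its largest term changes it by at most $2C_0/\beta$. Letting $n\to\infty$ and then $\beta\to\infty$ proves (12). □

### A.4 Proof of Theorem 1

*Proof.* Fix $\epsilon>0$. The first three steps treat Assumption 1(a).

(i) **There are few orbits.** Let $\mathcal L$ consist of the matrices in the unit Frobenius ball with entries in $(\epsilon/\sqrt{nr})\mathbb Z$. Rounding toward zero maps the ball into $\mathcal L$ and moves each point by at most $\epsilon$. It changes each of $B$ and $S$ by at most $2\epsilon\|W\|$.

After rescaling, $\mathcal L$ consists of the integer matrices with sum of squares at most $Q=nr/\epsilon^2$. Therefore

$$|\mathcal L|\le e^Q\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^{nr}=e^{O(n)}.$$

Let $\Gamma$ act on pairs by $(X,Y)\mapsto(PX,PY)$. An orbit in $\mathcal L\times\mathcal L$ is determined by the multiplicity of each nonzero row $z\in\mathbb Z^{2r}$ in each block. For every $\theta>0$, the number of orbits is thus at most

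$$e^{2\theta Q}\prod_{z\in\mathbb Z^{2r}\setminus\{0\}}\big(1-e^{-\theta\|z\|^2}\big)^{-K}.$$

The product converges, $K=o(n)$, and $\theta$ is arbitrary. So there are $e^{o(n)}$ orbits.

(ii) **No orbit of rearranged pairs beats the diagonal in expectation.** Define

$$V(X,Y)=\max_{P\in\Gamma}\langle W,PXY^\top P^\top\rangle.$$

Then $S(X)=V(X,X)$ and $B(X)=\max_{Y\in\Gamma X}V(X,Y)$.

Take $X\in\mathcal L$ and $Y\in\Gamma X$. Apply Lemma 3 to the orbit of $[X,Y]/\sqrt2$ with $J=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, and then to the orbit of $X$ with $J=I$. Uniformly in $X$ and $Y$,

$$\begin{aligned}\mathbb EV(X,Y)&=\mathbb E\max_{P,P'}\tfrac12\big\langle G,\ PX(P'Y)^\top+PY(P'X)^\top\big\rangle+o(1)\\&\le\mathbb E\max_{X_1,X_2\in\Gamma X}\langle G,X_1X_2^\top\rangle+o(1)\\&=\mathbb ES(X)+o(1).\end{aligned}$$

The inequality holds because $PX$, $PY$, $P'X$ and $P'Y$ all lie in $\Gamma X$.

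(iii) **Uniformity.** The variable $V(X,Y)$ depends only on the orbit of the pair. It is a maximum of Gaussian variables of variance at most $2/n$, so

$$\mathbb P(|V-\mathbb EV|>\epsilon)\le2e^{-n\epsilon^2/4}.$$

By (i), (ii) and a union bound, w.h.p. $B-S\le3\epsilon$ throughout $\mathcal L$. Undoing the rounding proves (4). Since $0\le B-S\le2\|W\|$ on the unit ball, the convergence also holds in mean.

(iv) **Bounded entries.** In both noise models the diagonal has spectral norm $o(1)$ in mean and can be deleted. Rounding preserves the row bound, so consider $X\in\mathcal L$ with rows of norm at most $L/\sqrt n$.

Each of $B(X)$ and $S(X)$ is a maximum of $e^{O(n)}$ linear forms in the $W_{ij}$, with coefficients $O(1/n)$. Replace the maximum by log-sum-exp at inverse temperature $\beta n$. This costs $O(1/\beta)$, and the third derivative in each entry is $O(\beta^2/n)$.

Now replace the entries one at a time by Gaussians. The first two moments match, so Taylor expansion bounds the total change in mean by

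$$O(n^2\cdot n^{-3/2}\cdot\beta^2/n)=O(\beta^2/\sqrt n).$$

Hence $\mathbb EB(X)-\mathbb ES(X)\to0$ uniformly under Assumption 1(b).

One entry changes either maximum by $O(n^{-3/2})$. The bounded-differences inequality gives deviation probability at most $2e^{-cn\epsilon^2}$, and the union bound of (iii) applies again. □

### A.5 Proof of Theorem 2

*Proof.* By Theorem 1 and homogeneity, w.h.p. $\|W\|\le3$ and $B(X)\le S(X)+\epsilon\|X\|_F^2$ for all $X$. Put $d=d_\Gamma(X,Y)$ and choose $P$ with $\|Y-PX\|_F=d$. By Assumption 2,

$$\begin{aligned}f(XY^\top)&\ge f\big(X(PX)^\top\big)-(l+3)\rho d\\&\ge\phi(XX^\top)-S(X)-\epsilon\rho^2-(l+3)\rho d.\end{aligned}$$

The quantity $\phi(XX^\top)-S(X)+h(X)$ is the objective of (1) at a rearrangement of $X$. Thus

$$f(XY^\top)+h(X)\ge\mathcal F_s-\epsilon\rho^2-(l+3)\rho d.$$

Approximating $X$ by $P^\top Y$ gives the same bound with $h(Y)$ in place of $h(X)$. Averaging proves (5). A global minimizer has $\mathcal F\le\mathcal F_s$, which gives (6). □

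### A.6 Proof of Theorem 3

*Proof.* Constants $c,C$ may depend on $\gamma$, $c_0$, the labels and the noise law. We choose small parameters in the order $\delta,\eta,\kappa,\epsilon$.

Call a matrix a *labeling* if all its rows are label vectors. The transportation polytope in (7) has integral vertices. So $\mathcal C$ is the convex hull of the rearrangements of one labeling $X^\circ$. With $K=1$,

$$B:=B(X^\circ)=\max_{X,Y\in\mathcal C}\langle W,XY^\top\rangle.$$

We first establish four events that hold w.h.p.

**(E1)** $\|W\|\le3$ and $\mathcal F_s\le-B+\epsilon n$.

This follows from Theorem 1, applied to a multiple of $X^\circ/\sqrt n$.

**(E2)** $\|W_{TT}\|\le\gamma$ whenever $|T|\le(2k^2+1)\delta n$.

Apply (F4) to the off-diagonal part of $W$, with $\delta\le c_0/8$ sufficiently small.

**(E3)** Let $\hat X$ be a labeling that uses each label at least $c_0n/2$ times, and let $e=z_a-z_b$ with $a\ne b$. Then no interval of length $2\eta$ contains $\delta n$ or more entries of $W\hat Xe$.

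To see this, fix $\hat X$, $e$ and a set $I$ of size $\lceil\delta n\rceil$. The vector $w=\hat Xe$ has bounded entries. Since $\langle z_a,e\rangle-\langle z_b,e\rangle=\|e\|^2$, at least $c_0n/2$ of them have magnitude at least $\|e\|^2/2$. Hence $\|w_{I^c}\|^2\ge cn$.

Given $W_{II}$, the variables $(Ww)_i$, $i\in I$, are independent. By the Berry–Esseen theorem, each falls in a given interval of length $4\eta$ with probability at most $C\eta$ for large $n$. Conditioning on one of them, they all lie in some interval of length $2\eta$ with probability at most $(C\eta)^{|I|-1}$. For small $\eta$, this beats the at most $k^2(2k)^n$ choices of $\hat X$, $e$ and $I$.

**(E4)** Every set $I$ with $|I|\ge\kappa n$ supports zero-sum vectors $u,v$, with entries in $[-1,1]$, such that $u^\top Wv\ge c\kappa^2n$.

For each such $I$, we have $\|W_{II}\|_F^2\ge\kappa^2n/2$ except with probability $e^{-c\kappa^2n^2}$. So this holds for all $I$ simultaneously. Let $Q$ project onto the zero-sum vectors of $\mathbb R^I$, and put $N=QW_{II}Q$. On (E1), $\|N\|\le3$ and $\|N\|_F^2\ge\kappa^2n/2-18$.

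Khintchine's inequality gives sign vectors $u_0,v_0$ with

$$u_0^\top Nv_0\ge c\sum_i\|N_{i\cdot}\|\ge\frac c3\|N\|_F^2.$$

Take $u=Qu_0/2$ and $v=Qv_0/2$.

Now work on (E1)–(E4). Let $(X,Y)$ be a critical point satisfying (8), and put $D=X-Y$. By (E1),

$$\big(B-\langle W,XY^\top\rangle\big)+\frac\gamma2\|D\|_F^2\le2\epsilon n.$$

Both terms are nonnegative, so

$$\|D\|_F^2\le C\epsilon n,\qquad\langle W,XX^\top\rangle\ge B-C\sqrt\epsilon\,n. \tag{13}$$

Choose matrices $\Pi,\Pi'$ that represent $X,Y$ in (7).

(i) **$X$ is close to a labeling.** Suppose $I=\{i:\Pi_{ia},\Pi_{ib}\ge\kappa\}$ has at least $\kappa n$ elements for some $a\ne b$. Take $u,v$ from (E4) and $e=z_a-z_b$. The matrices $X\pm\kappa ue^\top$ and $X\pm\kappa ve^\top$ lie in $\mathcal C$. Averaging the bilinear objective over the two common signs gives

$$B\ge\langle W,XX^\top\rangle+\kappa^2\|e\|^2u^\top Wv\ge B-C\sqrt\epsilon\,n+c\kappa^4n.$$

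This is impossible when $\epsilon$ is small relative to $\kappa$.

Let $\hat X$ assign to each row a label of largest weight in $\Pi$, and take $\kappa\le1/k$. Outside at most $k^2\kappa n$ rows, every other weight is below $\kappa$. Hence $\|X-\hat X\|_F^2\le C\kappa n$, and $\hat X$ uses each label at least $(c_0-C\kappa)n\ge c_0n/2$ times.

(ii) **Few rows are fractional.** By criticality, $X$ maximizes $\langle H,\cdot\rangle$ over $\mathcal C$, where $H=WY-\gamma D$. Fix $a\ne b$, and let $e=z_a-z_b$ and $I=\{i:\Pi_{ia},\Pi_{ib}>0\}$.

Any two rows in $I$ can exchange a small amount of the labels $a$ and $b$ in either direction. So $He$ is constant on $I$. By (i) and (13),

$$\|He-W\hat Xe\|^2\le C(\kappa+\epsilon)n\le\delta\eta^2n$$

for small $\kappa$ and $\epsilon$. At most $\delta n$ entries of this difference exceed $\eta$ in magnitude. Thus (E3) forces $|I|<2\delta n$.

It follows that $\Pi$ has at most $k^2\delta n$ nonintegral rows. The same argument applies to $\Pi'$.

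(iii) **A sparse disagreement must vanish.** A row that is integral in both $\Pi$ and $\Pi'$ has either $d_i=0$ or $\|d_i\|\ge\min_{a\ne b}\|z_a-z_b\|$. By (13), at most $C\epsilon n\le\delta n$ rows are of the second kind. So $D$ has at most $(2k^2+1)\delta n$ nonzero rows.

Criticality gives $\langle WY-\gamma D,D\rangle\ge0$ and $\langle WX+\gamma D,-D\rangle\ge0$. Adding these, as in [11, Lemma 1], and using (E2), we obtain

$$2\gamma\|D\|_F^2\le-\langle D,WD\rangle\le\gamma\|D\|_F^2.$$

Hence $D=0$. Global minimizers are critical and satisfy (8), which proves the last assertion. □

### A.7 Proof of Theorem 4

*Proof.* Let $\eta\le\min\{1,\gamma/4\}$ be a small constant, chosen in step (iv), and take $r\ge2+12/\eta$. W.h.p., $\|W\|\le2+\eta$ and the maximum in (F3) is at least $(2-\eta)n$.

At a local minimizer, put $D=X-Y$. There are diagonal matrices $\Lambda,\Lambda'\succeq0$ with

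$$WY-\gamma D=\Lambda X,\qquad WX+\gamma D=\Lambda'Y, \tag{14}$$

whose entries vanish on rows of norm less than one. Let $M=(\Lambda+\Lambda')/2$.

(i) **A sufficient condition.** If $\Lambda_{ii}>0$, then $\|x_i\|=1\ge\|y_i\|$, so $\langle d_i,x_i\rangle\ge\|d_i\|^2/2$. The analogous bound holds for $\Lambda'$. Subtracting the equations (14) and pairing with $D$ gives

$$\langle D,(M+W+2\gamma I)D\rangle\le0.$$

It therefore suffices to prove $M+W+2\gamma I\succ0$.

(ii) **Second-order optimality.** We use random tangent directions, as in [14]. Let $Q_i$ be a rank-two orthogonal projection whose range contains $x_i$ and $y_i$. For $w\in\mathbb R^n$ and $g\in\mathbb R^r$, let $V$ have rows $w_i(I-Q_i)g$.

Move both factors in direction $V$, renormalizing the rows of norm one. The first derivative of $\mathcal F$ is zero, and the second is $2\langle V,(M-W)V\rangle\ge0$. Averaging over a standard Gaussian $g$ gives

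$$(r-2)\,w^\top Mw\ge(r-4)\,w^\top Ww+\sum_{i,j}W_{ij}w_iw_j\langle Q_i,Q_j\rangle.$$

The last sum is at least $-2\|W\|\|w\|^2$. Hence

$$M-W\succeq-\frac{4\|W\|}{r-2}I\succeq-\eta I. \tag{15}$$

(iii) **Most multipliers are near two.** Pairing (15) with an optimizer in (F3) gives $\operatorname{tr}M\ge(2-2\eta)n$. By (14),

$$\operatorname{tr}M=\langle W,XY^\top\rangle-\frac\gamma2\|D\|_F^2,$$

so $\gamma\|D\|_F^2\le6\eta n$. Also,

$$\|\Lambda\|_F=\|\Lambda X\|_F\le\big(2+\eta+\sqrt{6\gamma\eta}\big)\sqrt n,$$

and likewise for $\Lambda'$. Expanding the square yields $\|M-2I\|_F^2\le C\sqrt\eta\,n$. Thus $T=\{i:|M_{ii}-2|>\gamma/4\}$ has at most $C\sqrt\eta\,n$ elements, where $C$ depends only on $\gamma$.

(iv) **The exceptional rows.** If $T$ is empty, then $M+W+2\gamma I\succ0$ directly. Otherwise, define the positive definite matrices

$$A_1=(2+\gamma/2)I-W,\qquad A_2=(2+\gamma)I+W.$$

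The matrix $N=A_1^{-1}-A_2^{-1}$ has norm bounded in terms of $\gamma$. By the semicircle law and its symmetry, $\operatorname{tr}N/n$ tends to a positive constant depending only on $\gamma$.

Given the spectrum, the eigenbasis of $W$ is Haar distributed. Concentration on the sphere therefore allows us to apply (F4) to $N-(\operatorname{tr}N/n)I$. If $\eta$ is small enough in terms of $\gamma$, then w.h.p. $N_{TT}\succ0$ for every set of the size found in (iii).

For a positive definite matrix $A$, write $A^{\mathrm{sc}}=((A^{-1})_{TT})^{-1}$ for its Schur complement onto $T$. The inequality $N_{TT}\succ0$ says that $A_2^{\mathrm{sc}}\succ A_1^{\mathrm{sc}}$.

Let $E$ be diagonal, equal to $M-2I$ on $T$ and zero elsewhere. By (15), $A_1+E\succeq0$, so $A_1^{\mathrm{sc}}+E_{TT}\succeq0$. Therefore $A_2^{\mathrm{sc}}+E_{TT}\succ0$, which gives $A_2+E\succ0$. Finally,

$$M+W+2\gamma I\succeq A_2+E\succ0,$$

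and (i) gives $X=Y$. The events used depend only on $W$, so the conclusion holds for all $r\ge2+12/\eta$ at once. □
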